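# On the semidefinite relaxation of the quadratic integer programming problem at nullity two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar\gamma=\min\{\operatorname{tr}D: D\text{ diagonal},\ D-Q\succeq0\}$ be the semidefinite relaxation of $\gamma=\max\{x^TQx:x\in\{-1,1\}^n\}$, and let $r$ be the nullity of $D-Q$ at the unique minimizer. Malik, Jaimoukha, Halikias and Gungah proved that $\gamma=\bar\gamma$ if $r=1$. They also improved the bound $\bar\gamma$ using a quantity $\gamma_r$, which for fixed $r$ can be found from the null space in polynomial time. We show that, for rational $Q$ in the bit model, nullity two already has the full difficulty of exact semidefinite programming. Comparing the values of two relaxations of nullity two, finding the sign of one entry of $D$ at nullity two, and distinguishing $r=2$ from $r=3$ are each polynomial-time equivalent to general semidefinite feasibility. Approximating $\gamma_r$ within $0.007$ for $r\le3$ is at least as hard. We also show that, for fixed $r\ge2$ and integer entries of $O(n)$ bits, the improved bound may remove only a fraction $2^{-2^{\Omega(n)}}$ of a positive gap, and that it always removes at least a fraction $2^{-2^{O(n)}}$.

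**Key words.** Quadratic integer programming – Semidefinite relaxation – Semidefinite feasibility – Nullity – Bit complexity

## 1. Notation

$\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. We write $\mathcal N(A)$ for the null space of $A$, $\operatorname{tr}A$ for its trace, and $A\succeq0$ ($A\succ0$) if $A$ is positive semidefinite (definite). The unit coordinate vectors are $e_k$, and $\|\cdot\|$ is the Euclidean norm. A sign vector is an element of $\{-1,1\}^n$. We put $\epsilon_j=2^{-2^j}$, so that $\epsilon_0=1/2$ and $\epsilon_j=\epsilon_{j-1}^2$.

The *width* $\omega(\mathcal A)$ of a subspace $\mathcal A\subseteq\mathcal S^n$ is the largest $t$ such that $M\succeq tI$ for some $M\in\mathcal A$ of trace one. If $\mathcal A$ contains no positive definite matrix, we set $\omega(\mathcal A)=0$ instead.

Inputs are rational and written in binary, subspaces are given by bases, and reductions are polynomial-time many-one reductions.

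## 2. Introduction

For $Q\in\mathcal S^n$ we study the quadratic integer program, its semidefinite relaxation and the dual of that relaxation:

$$\text{(QIP)}\qquad \gamma:=\max\{x^TQx: x\in\{-1,1\}^n\},$$

$$\text{(SDR)}\qquad \bar\gamma:=\min\{\operatorname{tr}D: D\text{ diagonal},\ D-Q\succeq0\},$$

$$\text{(DSDR)}\qquad \bar\gamma=\max\{\operatorname{tr}(QX): X\succeq0,\ X_{ii}=1\text{ for all }i\}.$$

The minimizer $D$ is unique [7], [9, Theorem 1], and every maximizer $X$ satisfies $(D-Q)X=0$. We call $r=\dim\mathcal N(D-Q)$ the *nullity* of the instance. Let the columns of $V$ be an orthonormal basis of $\mathcal N(D-Q)$, and let $\lambda_+$ be the smallest positive eigenvalue of $D-Q$.

Malik, Jaimoukha, Halikias and Gungah [9] proved that $\gamma=\bar\gamma$ when $r=1$. When $\gamma<\bar\gamma$, they proved that

$$\gamma\le\bar\gamma-n(1-\gamma_r)\lambda_+<\bar\gamma,\qquad \gamma_r:=\frac1n\max_{x\in\{-1,1\}^n}x^TVV^Tx. \tag{1}$$

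Here $n(1-\gamma_r)$ is the least squared distance from a sign vector to $\mathcal N(D-Q)$. Given $V$, it can be computed in polynomial time for fixed $r$ [1]. Related bounds were developed in [3, 8, 13].

Remark 5 of [9] names two possible obstacles to this method: the nullity may be difficult to determine numerically, and the improvement in (1) may be small. We determine how serious each can be. For the first, the benchmark is semidefinite feasibility:

$$\text{(SDF)}\qquad\text{given rational symmetric }A_0,\dots,A_l,\text{ is }A_0+\textstyle\sum_i\xi_iA_i\succeq0\text{ for some real }\xi\,?$$

No polynomial-time algorithm is known for SDF [11, 12], and the comparison of numbers given by arithmetic circuits reduces to it [14].

The case $r=1$ can be recognized and solved in polynomial time. We prove that at $r=2$ the exact comparison of SDR values is equivalent to SDF. This holds on instances whose primal and dual solutions are unique and strictly complementary. Moreover, unless SDF is in P, neither $r$ nor an approximation of $\gamma_r$ within $0.007$ can be computed from $Q$ in polynomial time, even when $r\le3$ is promised.

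The closest earlier result is due to Bhardwaj, Chen and Narayanan [4]. They prove that, on exact Max-Cut instances, testing whether a given cut matrix is the only solution of the relaxation is equivalent to SDF. On exact instances $D-Q$ is rational and efficiently computable [4, Proposition 2.2], so at bounded nullity that question has a bounded number of unknowns and is tractable. Our reduction therefore needs a different mechanism. We apply a doubly exponentially small load to a large null space. The load acts as a barrier function and lifts all but two or three of the zero eigenvalues.

Section 3 turns SDF into a comparison of two widths. Section 4 describes a class of SDR problems whose nullity can be read from two Hessians. Section 5 contains the main construction, and Section 6 proves the equivalence (Theorem 1). Section 7 finds the worst-case order of the improvement in (1) (Theorem 2).

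## 3. Semidefinite feasibility and the width of a subspace

We use the following form of quantifier elimination [2, Theorem 14.16].

**Lemma 1.** *Consider first-order formulas over the reals with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_b$. Suppose the polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $L$ bits. Then there is an equivalent quantifier-free formula with degrees at most $\Delta$ and coefficients of at most $L\Delta$ bits, where $\Delta=d^{O(k_1\cdots k_b)}$.*

Call a set of reals, depending on an input, *short* if it is defined by a formula of polynomial length with bounded degree and a bounded number of blocks. Its boundary points are roots of the polynomials supplied by Lemma 1. By Cauchy's root bound there is an integer $p$, given by a fixed polynomial in the input length, such that

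$$\text{every nonzero boundary point has modulus in }[\epsilon_p,\,1/\epsilon_p]. \tag{2}$$

The next lemma combines standard devices: repeated squaring and its semidefinite dual [11, 12, 14]. See also [4, 10].

**Lemma 2.** *From an SDF instance one can compute in polynomial time an integer $\sigma\ge2$ and subspaces $\mathcal A_1,\mathcal A_2\subseteq\mathcal S^\sigma$ of positive widths $\omega_1,\omega_2$ such that*

1. *$\omega_2>(2\sigma)^{13}\omega_1$ if the instance is feasible;*
2. *$\omega_1>(2\sigma)^{13}\omega_2$ if it is infeasible.*

*Proof.* By (2), a feasible instance has a solution $\xi^*$ with $|\xi_i^*|\le1/\epsilon_p$ for all $i$. Let $\mathcal B\subseteq\mathcal S^s$ be the space of block diagonal matrices with blocks

$$t_pA_0+\sum_i\xi_iA_i,\qquad 2t_0\pm\xi_i,\qquad 2t_0-t_j,\qquad \begin{bmatrix}2t_0&t_{j-1}\\t_{j-1}&t_j\end{bmatrix}\qquad(1\le i\le l,\ 1\le j\le p).$$

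If the instance is feasible, then $t_j=\epsilon_j$ and $\xi=\epsilon_p\xi^*$ give a nonzero positive semidefinite element of $\mathcal B$. Conversely, such an element has $t_0>0$, because $t_0=0$ forces all variables to vanish. Then every $t_j$ is positive and $\xi/t_p$ is a solution.

Put $\mathcal A=\mathcal B^\perp$. By separation, $\omega(\mathcal A)=0$ exactly when the instance is feasible. Otherwise (2) gives $\omega(\mathcal A)\ge\epsilon_q$ for a polynomially bounded $q$. Increase $q$, if necessary, so that $\sigma:=s+2q+4$ satisfies $(2\sigma)^{15}\epsilon_q<1$.

For a subspace $\mathcal E\subseteq\mathcal S^a$ and $k\ge1$, let $\mathcal E[k]\subseteq\mathcal S^{a+2k}$ consist of the matrices $\operatorname{diag}(M+\tau I,T_1,\dots,T_k)$. Here $M\in\mathcal E$ and

$$T_j=\begin{bmatrix}\alpha_j&-\beta_j\\-\beta_j&2\beta_{j+1}\end{bmatrix},\qquad \tau=\beta_1-\sum_{j=1}^k\alpha_j,$$

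with the $\alpha_j$ and $\beta_j$ arbitrary. We claim that

$$\omega(\mathcal E[k])\ge\frac{\max\{\omega(\mathcal E),\epsilon_k\}}{4(a+2k)^2},\qquad\text{and}\qquad \omega(\mathcal E[k])\le\epsilon_k\ \text{ if }\ \omega(\mathcal E)=0. \tag{3}$$

With $u_j=(1,\epsilon_{j-1})^T$, telescoping gives

$$\tau+\sum_ju_j^TT_ju_j=2\beta_{k+1}\epsilon_k. \tag{4}$$

A positive semidefinite element of trace one therefore has $\tau\le\epsilon_k$. If $\omega(\mathcal E)=0$, then $M+\tau I$ has an eigenvalue at most $\tau$. This proves the second claim.

For the first claim, set $\beta_{k+1}=1/2$, $\beta_j=2\epsilon_{j-1}\beta_{j+1}$ and $\alpha_j=\epsilon_{j-1}\beta_j$. Then $T_ju_j=0$, $T_j\succeq0$ and $\operatorname{tr}T_j\le2$, and (4) gives $\tau=\epsilon_k$.

Let $\theta=\max\{\omega(\mathcal E),\epsilon_k\}$ and $\delta=\theta/(4k)$. Add $2\delta$ to every $\alpha_j$ and $\delta$ to every $\beta_j$. Now $T_j\succeq\delta I$ and $\epsilon_k-\theta/2\le\tau\le1/4$. Choose $M\in\mathcal E$ with $M\succeq\omega(\mathcal E)I$ and $\operatorname{tr}M\le1$. The resulting matrix is at least $\delta I$, and its trace is at most $2+a/4+2k\le2(a+2k)$. This proves (3).

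Take $\mathcal A_1=\mathcal A[q+2]$ and $\mathcal A_2=\mathcal O[q+1]$, where $\mathcal O$ is the zero subspace of $\mathcal S^{s+2}$. In the feasible case, $\omega_1\le\epsilon_q^4$ and $\omega_2\ge\epsilon_q^2/(4\sigma^2)$. In the infeasible case, $\omega_1\ge\epsilon_q/(4\sigma^2)$ and $\omega_2\le\epsilon_q^2$. The choice of $q$ completes the proof. □

## 4. A class of SDR problems with a reflection symmetry

The terminology of this section is suggested by the energy method for bar frameworks [5].

A *bar* is a pair of linear forms $f_i(x_f,v)$ and $g_i(x_g,w)$, where $x_f,x_g$ are scalars and $v,w$ are vectors. We specify a bar by the affine functions $f_i(v):=f_i(1,v)$ and $g_i(w):=g_i(1,w)$.

Take $N$ bars and a positive semidefinite quadratic form $C(w)$. Let $x\in\mathbb R^{2N+2}$ have coordinates $x_f$, $x_g$ and $x_i^\pm$, and put $s_i=(x_i^++x_i^-)/2$ and $t_i=(x_i^+-x_i^-)/2$. Define

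$$E(x,v,w)=C(w)+\sum_i\big(s_i-f_i(x_f,v)\big)^2+\sum_i\big(t_i-g_i(x_g,w)\big)^2 .$$

We call these data a *frame* if $f_i(0)\ne0$ for all $i$ and $E(0,v,w)$ is positive definite. The matrix $Q$ of the frame is defined by

$$x^TQx=-\min_{v,w}E(x,v,w). \tag{5}$$

Up to sign it is a Schur complement, so it can be computed in polynomial time.

**Lemma 3.** *For a frame and multipliers $y\in(-\infty,1)^N$, let*

$$\Phi(y)=\sum_i\frac{y_i}{1-y_i}-\inf_v\sum_iy_if_i(v)^2-\inf_w\Big[C(w)+\sum_iy_ig_i(w)^2\Big]. \tag{6}$$

1. *$\bar\gamma=\min\Phi$, and the minimizer $y$ is unique. The entries of $D$ at $x_i^+$ and $x_i^-$ both equal $y_i/(2-2y_i)$.*
2. *Let $H_f$ and $H_g$ be the Hessians of the two quadratic functions minimized in (6), at this $y$. Then $r=2+\dim\mathcal N(H_f)+\dim\mathcal N(H_g)$.*
3. *Let $v^0$ and $w^0$ minimize these two functions. Then $\mathcal N(D-Q)$ consists of the vectors with*
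$$x_i^\pm=(1-y_i)\big(f_i(x_f,v)\pm g_i(x_g,w)\big),\qquad v\in x_fv^0+\mathcal N(H_f),\quad w\in x_gw^0+\mathcal N(H_g).$$

*Proof.* The form (5) is unchanged if $x_g$ is negated and every $x_i^+$ is exchanged with $x_i^-$. Since $D$ is unique, it has the same symmetry. We may therefore restrict the SDR to matrices with

$$x^TDx=\delta_fx_f^2+\delta_gx_g^2+\sum_id_i(s_i^2+t_i^2),\qquad \operatorname{tr}D=\delta_f+\delta_g+\sum_id_i.$$

By (5), $D-Q\succeq0$ if and only if the form $x^TDx+E(x,v,w)$ is positive semidefinite. In that case, projection onto $x$ maps the null space of this form bijectively onto $\mathcal N(D-Q)$.

The coefficient of $s_i^2$ is $1+d_i$, and that of $s_ix_f$ is nonzero. Hence feasibility requires $1+d_i>0$. Put $y_i=d_i/(1+d_i)$. Completing squares turns the form into

$$\sum_i(1+d_i)\Big[\big(s_i-(1-y_i)f_i\big)^2+\big(t_i-(1-y_i)g_i\big)^2\Big]+\Big[\delta_fx_f^2+\sum_iy_if_i^2\Big]+\Big[\delta_gx_g^2+C+\sum_iy_ig_i^2\Big].$$

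This is positive semidefinite exactly when the last two brackets are. The least admissible $\delta_f$ and $\delta_g$ are the negatives of the two infima in (6), which proves Part 1.

With these values, the last two brackets are the quadratic forms of $H_f/2$ and $H_g/2$, evaluated at $v-x_fv^0$ and $w-x_gw^0$. Parts 2 and 3 follow. □

## 5. Encoding a width in the optimal multipliers

Let $\mathcal A_1,\dots,\mathcal A_J\subseteq\mathcal S^\sigma$ have positive widths. We build frames of three types. Type I has $J=1$, and types II and III have $J=2$.

Let $\mathcal C=\{e_k\}\cup\{e_k+e_l:k<l\}\subset\mathbb R^\sigma$. Every $M\in\mathcal S^\sigma$ has a unique expansion $M=\sum_{c\in\mathcal C}\ell_c(M)cc^T$. The coefficients are $M_{kk}-\sum_{l\ne k}M_{kl}$ and $M_{kl}$, so $|\ell_c(M)|\le\sigma\operatorname{tr}M$ when $M\succeq0$.

Let $\mathcal I$ consist of the triples $(j,l,c)$ with $1\le j\le J$, $1\le l\le\sigma$ and $c\in\mathcal C$. When $J=2$, add one further index $*$. To matrices $M_j\in\mathcal A_j$ we associate the numbers

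$$\begin{aligned}
&y_i'=2\sigma\operatorname{tr}M_j+\ell_c(M_j),&&y_i''=2\sigma\operatorname{tr}M_j&&\text{for }i=(j,l,c),\\
&y_*'=2\operatorname{tr}M_1,&&y_*''=\operatorname{tr}M_1+\operatorname{tr}M_2,\\
&y_i=y_i'-y_i''&&&&\text{for all }i\in\mathcal I.
\end{aligned}\tag{7}$$

Let $\mathcal L$ be the linear space of all pairs $(y',y'')$ obtained in this way.

Fix $m\ge1$. The vector $v$ has entries $v_i$ for $i\in\mathcal I$. The vector $w$ consists of scalars $w_1,\dots,w_m$, matrices $W_j\in\mathbb R^{\sigma\times\sigma}$, a vector $\zeta=(\zeta',\zeta'')\in\mathcal L^\perp$ and, in type III only, a scalar $w_*$. Put $w_0=1$ and $C(w)=\sum_{k=1}^mw_k^2$. The bars are as follows.

| Bar | $f$ | $g$ | Multiplier |
|---|---|---|---|
| marker $o$ | $3/5$ | $4/5$ | $z_0$ |
| chain, $1\le k\le m$ | $1$ | $w_{k-1}-w_k$ | $z_k$ |
| link | $1$ | $w_m-\sum_j\operatorname{tr}W_j$ | $y_0$ |
| $i=(j,l,c)$ | $1+v_i$ | $c^TW_je_l$ | $y_i$ |
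| $i=*$ | $1+v_*$ | $0$ in type II, $w_*$ in type III | $y_*$ |
| $i'$, for $i\in\mathcal I$ | $3/5-5v_i/3$ | $4/5+\zeta_i'$ | $y_i'$ |
| $i''$, for $i\in\mathcal I$ | $3/5+5v_i/3$ | $4/5+\zeta_i''$ | $y_i''$ |

These data form a frame. From now on $y$ denotes the vector of all multipliers other than the $z_k$. Define

$$\begin{aligned}
h(y)&=-\inf_{v,\zeta,w_*}\Big\{\sum_{i\in\mathcal I}\Big[2(y_i-y_i'+y_i'')v_i+\big(y_i+\tfrac{25}9(y_i'+y_i'')\big)v_i^2\\
&\hspace{28mm}+\tfrac85(y_i'\zeta_i'+y_i''\zeta_i'')+y_i'\zeta_i'^2+y_i''\zeta_i''^2\Big]+y_*w_*^2\Big\},\\
\kappa(y)&=\inf_W\Big\{y_0\Big(1-\sum_j\operatorname{tr}W_j\Big)^2+\sum_{j,l,c}y_{(j,l,c)}(c^TW_je_l)^2\Big\},\\
K(z,\eta)&=\inf_{w_1,\dots,w_m}\Big\{\sum_{k=1}^m\big[w_k^2+z_k(w_{k-1}-w_k)^2\big]+\eta w_m^2\Big\}.
\end{aligned}$$

The term $y_*w_*^2$ is present only in type III, and $K(z,-\infty)=-\infty$. The functions $h$ and $-\kappa$ are suprema of linear functions. They are therefore convex, lower semicontinuous and positively homogeneous. Also $h\ge0$.

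Let $\chi(t)=t^2/(1-t)$ for $t<1$, and $\chi(t)=+\infty$ otherwise. Let $G(y)$ be $h(y)$ plus the sum of $\chi$ over all entries of $y$. Since $(3/5)^2+(4/5)^2=1$ and $t/(1-t)-t=\chi(t)$, formula (6) becomes

$$\Phi(z,y)=\sum_{k=0}^m\chi(z_k)+G(y)-K\big(z,\kappa(y)\big). \tag{8}$$

We first study a subproblem that does not involve $m$:

$$\mu(\eta):=\min\{G(y):\kappa(y)\ge\eta\}. \tag{9}$$

Call $y$ *regular* if, for all $i$, $j$ and $l$,

$$y_0,\ y_i',\ y_i''>0,\qquad y_i+\tfrac{25}9(y_i'+y_i'')>0,\qquad \sum_cy_{(j,l,c)}cc^T\succ0.$$

**Lemma 4.** *Let $\mathcal Y=\{y:h(y)=0,\ \kappa(y)\ge1\}$.*

1. *$\mathcal Y$ consists of the vectors given by (7) with $M_j\in\mathcal A_j$ and*
$$y_0>0,\qquad M_j\succ0,\qquad y_0^{-1}+\sum_j\operatorname{tr}M_j^{-1}\le1,$$
*subject in type III to $y_*\ge0$. All these vectors are regular, and $\mathcal Y$ has a unique element $\hat y$ of least norm.*
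2. *For all sufficiently small $\eta>0$, problem (9) has a unique minimizer $y(\eta)$, and $y(\eta)$ is regular. As $\eta\to0$, we have $y(\eta)/\eta\to\hat y$ and $\mu(\eta)/\eta^2\to\|\hat y\|^2$.*

*Proof.* 1. We have $h(y)=0$ exactly when the function in its definition has zero linear part and positive semidefinite quadratic part. The linear part vanishes exactly when (7) holds for some $M_j\in\mathcal A_j$. In that case

$$\kappa(y)=\inf_W\Big\{y_0\Big(1-\sum_j\operatorname{tr}W_j\Big)^2+\sum_j\operatorname{tr}(W_j^TM_jW_j)\Big\}.$$

Taking $W=0$ gives $\kappa(y)\le y_0$. Taking $W_j=uu^T$ for a unit vector $u$, with the other matrix zero, gives $\kappa(y)\le u^TM_ju$. Thus $\kappa(y)>0$ forces $y_0>0$ and $M_j\succ0$. The Cauchy–Schwarz inequality then gives

$$\kappa(y)=\Big(y_0^{-1}+\sum_j\operatorname{tr}M_j^{-1}\Big)^{-1}.$$

Conversely, (7) with $y_0>0$ and $M_j\succ0$ gives a regular $y$. It has $h(y)=0$, provided that $y_*\ge0$ in type III. The set $\mathcal Y$ is closed and convex. It is nonempty, since $y_0$ and each $M_j$ may be scaled up independently.

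2. The function $G$ has compact sublevel sets and is strictly convex on its domain. The feasible set of (9) is closed and convex and contains $\eta\hat y$. So for small $\eta$ the minimizer exists and is unique, and

$$\mu(\eta)\le G(\eta\hat y)=\eta^2\|\hat y\|^2+O(\eta^3).$$

Hence $y(\eta)\to0$. Since $\chi(t)/t^2\to1$ as $t\to0$, we obtain

$$\|y(\eta)/\eta\|^2\le(1+o(1))\,\mu(\eta)/\eta^2\le\|\hat y\|^2+o(1).$$

Moreover $h(y(\eta)/\eta)=O(\eta)$ and $\kappa(y(\eta)/\eta)\ge1$. By semicontinuity, every limit point of $y(\eta)/\eta$ lies in $\mathcal Y$. Its norm is at most $\|\hat y\|$, so it equals $\hat y$. Both limits follow. Finally, the regular vectors form an open cone containing $\hat y$. □

The $\sigma$ columns of $W_j$ produce the barrier $\operatorname{tr}M_j^{-1}$, which keeps $M_j$ nonsingular. The next result shows that this barrier also measures the width.

**Lemma 5.** *Let $\mathcal A_1,\mathcal A_2$ be as in Lemma 2, and let $\mu_j$ be the function (9) for the type I frame built on $\mathcal A_j$ alone. The following hold for all sufficiently small $\eta>0$.*

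1. *If the instance is feasible, then $\mu_1(\eta)>\mu_2(\eta)$, and $y_*(\eta)>0$ in types II and III.*
2. *If it is infeasible, then $\mu_1(\eta)<\mu_2(\eta)$, $y_*(\eta)<0$ in type II, and $y_*(\eta)=0$ in type III.*

*Proof.* Consider types I and II first. In (7),

$$y_*^2+y_*'^2+y_*''^2=6(\operatorname{tr}M_1)^2+2(\operatorname{tr}M_2)^2.$$

Hence $\|y\|^2=y_0^2+\sum_j\rho_j(M_j)^2$ for certain norms $\rho_j$.

For each $j$ there are at most $\sigma^3$ indices $(j,l,c)$. When $M_j\succeq0$, each contributes between $4\sigma^2(\operatorname{tr}M_j)^2$ and $14\sigma^2(\operatorname{tr}M_j)^2$. Since $14\sigma^5+6\le16\sigma^6$,

$$\operatorname{tr}M\le\rho_j(M)\le4\sigma^3\operatorname{tr}M\qquad(M\succeq0). \tag{10}$$

Let $F_j$ be the minimum of $\rho_j(M)\operatorname{tr}M^{-1}$ over positive definite $M\in\mathcal A_j$. The number $\operatorname{tr}M^{-1}$ lies between $1$ and $\sigma$ times the reciprocal of the least eigenvalue of $M$. So (10) gives

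$$1/\omega_j\le F_j\le4\sigma^4/\omega_j.$$

By Lemma 2, $F_1>(4\sigma^3)^3F_2$ in the feasible case. In the infeasible case the same holds with the indices exchanged.

By Lemma 4, the values of $y_0$ and $\rho_j=\rho_j(M_j)$ at $\hat y$ minimize $y_0^2+\sum_j\rho_j^2$ subject to $y_0^{-1}+\sum_jF_j/\rho_j\le1$. Hölder's inequality gives

$$\rho_j=BF_j^{1/3},\qquad\|\hat y\|^2=B^3,\qquad\text{where }B=1+\sum_jF_j^{2/3}.$$

Applied to the two type I frames, this proves the statements about $\mu_1$ and $\mu_2$.

In type II, feasibility gives $\rho_1>4\sigma^3\rho_2$, and so $\hat y_*=\operatorname{tr}M_1-\operatorname{tr}M_2>0$ by (10). In the same way, infeasibility gives $\hat y_*<0$. By Lemma 4, $y_*(\eta)$ has the sign of $\hat y_*$ for small $\eta$.

Problem (9) of type III is the problem of type II with the added constraint $y_*\ge0$. In the feasible case the two minimizers therefore coincide. In the infeasible case, a type III minimizer with $y_*>0$ would be a local, and hence the global, minimizer of type II. This is impossible, so $y_*(\eta)=0$. □

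It remains to show that the chain selects a very small positive $\eta$.

**Lemma 6.** *Let $(z,y)$ minimize (8), and put $\eta=\kappa(y)$ and $\vartheta=2^{1-3^m}$.*

1. *$z_0=0$, and $z_k>0$ for $k\ge1$.*
2. *$y$ solves (9), $0<\eta\le\vartheta$, and $G(y)\le\vartheta^2$.*
3. *Suppose $y$ is regular. Then $H_f\succ0$. The nullity is $3$ if the frame has type III and $y_*=0$, and it is $2$ otherwise.*

*Proof.* 1. Clearly $z_0=0$. The function $K$ is nondecreasing in each argument. If some $z_k$ were negative, replacing it by zero would lower $\Phi$. If $\eta$ were negative, replacing $y$ by zero would lower $\Phi$. So $z\ge0$ and $\eta\ge0$.

At any nonnegative arguments, the quadratic function defining $K$ has a positive definite Hessian. Eliminating $w_m,w_{m-1},\dots$ in turn shows that its minimizer satisfies

$$w_k=\frac{z_k}{z_k+b_k}\,w_{k-1}\qquad\text{for some }b_k\ge1. \tag{11}$$

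Moreover $K$ is differentiable there, with $\partial K/\partial z_k=(w_{k-1}-w_k)^2$ and $\partial K/\partial\eta=w_m^2$. Stationarity of $\Phi$ in $z_k$ gives

$$\chi'(z_k)=(w_{k-1}-w_k)^2. \tag{12}$$

If $w_{k-1}>0$, then $w_k<w_{k-1}$ by (11). Hence $z_k>0$ by (12), and so $w_k>0$. By induction, all $z_k$ and $w_k$ with $k\ge1$ are positive.

2. Monotonicity of $K$ shows that $y$ solves (9).

Suppose $\eta=0$, and replace $y$ by $t\hat y$ with $t>0$ small. This raises $G$ by at most $O(t^2)$ and raises $K$ by at least $w_m^2t+o(t)$, contradicting optimality. Hence $\eta>0$.

Put $P_k=z_1\cdots z_k$ and $P_0=1$. By (11), $0\le w_k\le P_k$. This bound holds for every nonnegative value of the last argument of $K$. Since $\chi'(t)=(1-t)^{-2}-1\ge2t$ on $[0,1)$, equation (12) gives $z_k\le P_{k-1}^2/2$. Thus $P_k\le P_{k-1}^3/2$, and so $P_m^2\le\vartheta$.

Now use $\Phi(z,y)\le\Phi(z,0)$, and bound $K(z,\eta)$ by inserting the minimizer for $K(z,0)$. This gives

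$$G(y)\le K(z,\eta)-K(z,0)\le\eta\vartheta.$$

On the other hand $\eta\le y_0<1$, so $G(y)\ge\chi(y_0)\ge\eta^2$. Therefore $\eta\le\vartheta$ and $G(y)\le\vartheta^2$.

3. The matrix $H_f$ is diagonal, with entries $2\big(y_i+\frac{25}9(y_i'+y_i'')\big)>0$.

In $H_g$, the chain and link terms are positive semidefinite. The form $C$ is definite in $w_1,\dots,w_m$, and regularity gives definite terms in $W$ and $\zeta$. In type III the only other variable is $w_*$, which occurs only in $y_*w_*^2$, where $y_*\ge0$. Now apply Lemma 3. □

## 6. The complexity of the SDR problem at nullity two

**Theorem 1.** *From an SDF instance one can compute in polynomial time rational symmetric matrices $Q_1,\dots,Q_4$ with the following properties.*

1. *$Q_1$ and $Q_2$ have nullity two. If the instance is feasible then $\bar\gamma(Q_1)>\bar\gamma(Q_2)$, and otherwise $\bar\gamma(Q_1)<\bar\gamma(Q_2)$.*
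2. *$Q_3$ has nullity two. Its SDR minimizer has $D_{11}>0$ if the instance is feasible, and $D_{11}<0$ otherwise.*
3. *If the instance is feasible, then $Q_4$ has $r=2$ and $\gamma_r<0.975$. Otherwise it has $r=3$ and $\gamma_r>0.99$.*

*Whenever one of these matrices has nullity two, its DSDR problem has a unique solution, and that solution has rank two.*

*Proof.* Apply Lemma 2. Consider four frames: type I on $\mathcal A_1$, type I on $\mathcal A_2$, type II and type III.

Let $T$ be the set of $\eta>0$ for which all four problems (9) have regular minimizers satisfying the conclusions of Part 1 of Lemma 5. Define $T'$ in the same way from Part 2.

The conditions $\kappa(y)\ge\eta$ and $h(y)\le t$ are universally quantified inequalities of degree at most three. The graph of $\chi$ is described by polynomials of degree at most two. Optimality and regularity require only a bounded number of further quantifier blocks. Hence $T$ and $T'$ are short, and neither depends on $m$. Choose $p$ so that (2) holds for both.

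By Lemmas 4 and 5, the set corresponding to the true answer contains all sufficiently small positive numbers. By (2), it contains $(0,\epsilon_p)$. Take $m=p+1$, so that $\vartheta<\epsilon_p$. By Lemma 6, the optimal $y$ of each frame solves (9) for some $\eta\in(0,\epsilon_p)$. It is therefore regular, and the conclusions of Lemma 5 apply to it. Part 3 of Lemma 6 now gives the nullities.

Since $z_0=0$, Lemma 3 shows that every $x\in\mathcal N(D-Q)$ satisfies

$$x_o^+=\tfrac35x_f+\tfrac45x_g. \tag{13}$$

Let $X$ solve the DSDR problem. Its columns lie in $\mathcal N(D-Q)$ and its diagonal entries equal one, so (13) forces $X_{fg}=0$. When $r=2$, a null vector is determined by $(x_f,x_g)$. Then $X$ is determined by its $2\times2$ block on these two coordinates, which is the identity. So $X$ is unique and has rank two.

*Part 1.* Let $Q_1,Q_2$ be the matrices of the type I frames, with functions $\Phi_1,\Phi_2$. Suppose the instance is feasible. Let $(z,y)$ minimize $\Phi_1$ and put $\eta=\kappa(y)$. Evaluate $\Phi_2$ at $z$ and the minimizer defining $\mu_2(\eta)$. This gives

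$$\bar\gamma(Q_2)\le\sum_k\chi(z_k)+\mu_2(\eta)-K(z,\eta)<\sum_k\chi(z_k)+\mu_1(\eta)-K(z,\eta)=\bar\gamma(Q_1).$$

The infeasible case is symmetric.

*Part 2.* Let $Q_3$ be the matrix of the type II frame, with the coordinate $x_*^+$ listed first. By Lemma 3, $D_{11}$ has the sign of $y_*$.

*Part 3.* Let $Q$, of order $n$, be the matrix of the type III frame. For each of the three coordinates $x_g,x_o^+,x_*^+$, introduce $300n$ new coordinates, called its copies. For every copy, subtract from $x^TQx$ the squared difference between the copy and its original. This defines $Q_4$, of order $901n$.

Extending $D$ by zeros and $X$ by repeated rows and columns gives a feasible pair with equal values, which is therefore optimal. The new null space is the old one with every copy equal to its original. In particular, the nullity and the statement about $X$ are preserved.

Suppose the instance is feasible. Then $y_*>0$, so $w_*=0$ in Part 3 of Lemma 3, and $v$ is proportional to $x_f$. Thus $x_*^+=\theta x_f$ on the null space for some constant $\theta$. The unit diagonal of $X$ forces $\theta=\pm1$. By (13), the three copied coordinates lie in the plane

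$$x_o^+-\tfrac45x_g-\tfrac35\theta x_*^+=0.$$

At any sign vector the left side has modulus at least $2/5$, so the squared distance to this plane is at least $2/25$. Summing over the $300n$ triples of copies gives $901n(1-\gamma_r)\ge24n$. Hence $\gamma_r<0.975$.

Suppose the instance is infeasible. In the original null space, the vector $\frac13Xe_f+Xe_g$ has $x_g=x_o^+=1$, and its entries have modulus at most $4/3$. Since $y_*=0$, the vector with $x_*^\pm=\pm1$ and all other entries zero is also a null vector. Add a multiple of it to make $x_*^+=1$.

All copies now equal one. Each of the $n$ original entries has modulus at most $11/3$, and so is within $3$ of a sign. Hence $901n(1-\gamma_r)\le9n$, and $\gamma_r>0.99$. □

**Corollary 1.** *For rational data, each of the following promise problems is polynomial-time equivalent to SDF:*

1. *given $Q_1,Q_2$ of nullity two, decide whether $\bar\gamma(Q_1)>\bar\gamma(Q_2)$;*
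2. *given $Q$ of nullity two, decide whether $D_{11}>0$;*
3. *given $Q$ with $r\in\{2,3\}$, decide whether $r=2$.*

*If $\gamma_r$ can be approximated within $0.007$ in polynomial time for all $Q$ with $r\le3$, then SDF is in P.*

*Proof.* Theorem 1 gives the reductions from SDF and the last statement.

For the converse, the constraints of the SDR and DSDR problems, together with $\operatorname{tr}D=\operatorname{tr}(QX)$, form a semidefinite system that determines $D$. A strict inequality $a>0$ is expressed by $\begin{bmatrix}a&1\\1&b\end{bmatrix}\succeq0$ with a new variable $b$. This handles Problems 1 and 2.

For Problem 3, we claim that $r\le2$ if and only if there are $t$ and $Z\succeq0$ with $D-Q+Z\succeq tI$ and $3t>\operatorname{tr}Z$. If $r\le2$, take $t>0$ small and $Z=tVV^T$. If $r\ge3$, restriction to a three-dimensional null subspace gives $\operatorname{tr}Z\ge3t$. □

*Remark 1.* Nullity one is easy, by the rounding argument of [4, Proposition 2.2]. Scale $Q$ to be integral. If $r=1$, the null space is spanned by a sign vector $x$ [9, Corollary 3], so $D_{ii}=x_i(Qx)_i$ is an integer. A feasible $D'$ with $\operatorname{tr}D'\le\bar\gamma+\varepsilon$ satisfies

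$$\|(D'-D)x\|^2=\|(D'-Q)x\|^2\le\varepsilon\operatorname{tr}(D'-Q).$$

Such a $D'$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$ [6], and rounding it recovers $D$. One then checks that the rounded slack is positive semidefinite and that its null space is spanned by a sign vector. This decides in polynomial time whether $r=1$. □

*Remark 2.* The construction extends to Max-Cut with nonnegative weights. Write $Q=Q_+-Q_-$ with symmetric, entrywise nonnegative $Q_\pm$. Choose $t$ larger than the spectral norm of $Q_+$, and put

$$\tilde Q=-\begin{bmatrix}Q_-&Q_++tI\\Q_++tI&Q_-\end{bmatrix}.$$

By uniqueness, the minimizer has two equal diagonal blocks. Splitting into vectors $(x,-x)$ and $(x,x)$ shows that these blocks equal $D+tI$, and that the slack is definite on the second subspace. Thus $r$ and $\gamma_r$ are unchanged, and $\bar\gamma(\tilde Q)=2(\bar\gamma(Q)+tn)$. □

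## 7. An extremal example and Conclusions

When $\gamma<\bar\gamma$, the fraction of the gap removed by (1) is

$$\varphi(Q):=\frac{n(1-\gamma_r)\lambda_+}{\bar\gamma-\gamma}.$$

It is invariant under positive scaling of $Q$. In the numerical example of [9] it is about $0.77$. The smallest case of our construction shows how far it can fall.

**Theorem 2.** *Fix $r\ge2$.*

1. *For all sufficiently large $m$ there is an integer matrix $Q$ of order $n=2m+r+10$, with entries of $O(n)$ bits, that has nullity $r$ and satisfies $\gamma<\bar\gamma$ and $\varphi(Q)\le8n\,2^{-3^m}$.*
2. *Every integer $Q\in\mathcal S^n$ with entries of at most $L$ bits, nullity $r$ and $\gamma<\bar\gamma$ satisfies $\varphi(Q)\ge2^{-L2^{O(rn)}}$.*

*Proof.* 1. Take the type I frame with $\sigma=1$ and $\mathcal A_1=\mathbb R$. It has $m+5$ bars, so its matrix has order $2m+12$. Problem (9) does not depend on $m$, so Lemmas 4 and 6 give nullity two for large $m$.

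We first bound the gap. For a sign vector, one of the numbers $s,t$ belonging to the first chain bar is zero. Accordingly, either $E\ge x_f^2=1$ or $E\ge(x_g-w_1)^2+w_1^2\ge1/2$. Hence $\gamma\le-1/2$. Taking $w_1=\dots=w_m=0$ shows that $K\le z_1$. So (8) gives $\bar\gamma\ge z_1^2-z_1\ge-1/4$, and the gap is at least $1/4$.

We next bound $\lambda_+$. Set $x_f=x_g=w_1=\dots=w_m=0$. Let the three remaining scalar variables $v,W_1,\zeta$ vary, and put $s_i=f_i(0,v)$ and $t_i=g_i(0,w)$ for every bar. This gives a three-dimensional space of vectors $x$ with $x^TQx=0$. They are supported on the four bars whose multipliers are the entries of $y$.

For each such multiplier $y_i$, the number $d_i=y_i/(1-y_i)$ satisfies

$$d_i^2/(1+d_i)=\chi(y_i)\le G(y)\le\vartheta^2,$$

so $d_i\le2\vartheta$. Hence $x^T(D-Q)x\le\vartheta\|x\|^2$ on this space. Since the nullity is two, $\lambda_+\le\vartheta$. Therefore $\varphi(Q)\le4n\vartheta=8n\,2^{-3^m}$.

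The block eliminated in (5) has boundedly many nonzero entries in each row, taken from a fixed finite set of rationals. So $Q$ has a common denominator of size $2^{O(n)}$. Its entries are $O(n)$, because $0\le-x^TQx\le E(x,0,0)$. Clear the denominator and append $r-2$ zero rows and columns. This raises the nullity to $r$ and leaves $\varphi$ unchanged.

2. Let $x$ be a sign vector nearest to $\mathcal N(D-Q)$. Then

$$\bar\gamma-\gamma\le x^T(D-Q)x\le n(1-\gamma_r)\operatorname{tr}(D-Q).$$

Since $\operatorname{tr}(D-Q)\le n^22^L$, it suffices to bound $\lambda_+$ from below.

Let $\Gamma$ be the set of pairs $(t,\lambda)$ for which there are $U\in\mathbb R^{n\times r}$ with unit rows, a diagonal $D'$ and a unit vector $u$ such that

$$D'_{ii}=(QUU^T)_{ii},\qquad t=\operatorname{tr}D',\qquad(D'-Q)u=\lambda u.$$

Every such pair has $t\le\bar\gamma$. Equality is attained, because an optimal $X$ has rank at most $r$. At equality $UU^T$ is optimal, so $(D-Q)UU^T=0$ and $D'=D$. Thus the spectrum of $D-Q$ is

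$$\{\lambda:\ \exists t\ \text{ with }(t,\lambda)\in\Gamma\text{ and }t'\le t\text{ for all }(t',\lambda')\in\Gamma\}. \tag{14}$$

By Lemma 1, $\Gamma$ has a quantifier-free description with degrees $2^{O(rn)}$ and coefficients of $L2^{O(rn)}$ bits. A second application, now with a bounded number of variables, gives bounds of the same form for the finite set (14). Cauchy's root bound yields $\lambda_+\ge2^{-L2^{O(rn)}}$. □

In summary, bounded nullity makes the combinatorial step of [9] polynomial once $V$ is known. Obtaining $r$ or $\gamma_r$ from $Q$ is as hard as general semidefinite feasibility, even for $r\le3$, and the resulting gain can be doubly exponentially small.

Three questions are not settled here: (a) whether, at nullity two, comparing $\bar\gamma$ with a given rational number is also equivalent to SDF; (b) whether the bound (1) itself, as opposed to $\gamma_r$, is hard to approximate at bounded nullity; and (c) whether the results hold for unweighted graphs.
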